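\documentclass[10pt,english,conference]{IEEEtran}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\compl}[1]{\overline{#1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}

\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\lind}{lind}
\DeclareMathOperator{\aind}{aind}
\DeclareMathOperator{\vlind}{\overrightarrow{\lind}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ev}{ev}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\title{On Index Coding and Change of Characteristic:\\ Constant versus Polynomial Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ebrahimi and Jafari Siavoshani used universal digraphs to show that the cost of moving a scalar linear index code from one finite field to another does not depend on the number of messages. We show that for vector linear codes this cost can be polynomial in the number of messages, and can come close to the cost of sending every message uncoded.

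Fix a prime $p$ and $\eps>0$. For all large $N$ we construct instances with $N$ messages that have a vector linear code of \emph{constant} rate over $\F_p$, while every vector linear code in any other characteristic has rate at least $N^{1-\eps}$. These instances have several receivers per message. For undirected side information graphs we obtain constant rate against $N^{1/2-\eps}$. For digraphs we obtain rate $2+\eps$ against $N^{\delta}$, where $\delta>0$ depends on $p$ and $\eps$.

The same three separations hold between non-linear codes and linear codes over all finite fields and all block lengths at once, and even against all encoders that are homomorphisms of finite abelian groups. We also show that for digraphs, at any fixed rate above $2$, the worst-case cost of changing the characteristic of a code of block length $t$ is $2^{\Theta(t)}$. The proofs lift a constant-size gadget along an algebraic geometry code.
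\end{abstract}

\section{Introduction}\label{sec:intro}
In the \emph{index coding} problem of Birk and Kol \cite{BK98}, a server holds $N$ messages and broadcasts to receivers, each of which wants one message and already knows some of the others. Most known schemes are linear, and the optimal scalar linear code is described by the minrank of the side information graph \cite{BBJK11}. It is therefore important to know how much is lost by using linear codes, and how much depends on the field.

Ebrahimi and Jafari Siavoshani \cite{EJ14} approached the second question through graph homomorphisms. Extending a construction of Chlamt\'a\v{c} and Haviv \cite{CH11}, they found a digraph $H^q_k$ that is universal for scalar linear codes of length $k$ over $\F_q$. They deduced that a digraph with such a code has, over every other finite field, a linear code whose length is bounded in terms of $k$ and $q$ alone. Their transfer of codes along homomorphisms also applies to vector linear and non-linear codes, but their bound on the change of field is only for scalar codes. This raises the question that we study. If an instance has a code of constant rate, how large can its linear rate over a given field, or over the best field, be?

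Several separations are known. Lubetzky and Stav \cite{LS09} gave graphs with minrank $N^{o(1)}$ over one field and $N^{1-o(1)}$ over another. They also gave graphs with a non-linear code of length $N^{\eps}$ and minrank at least $\sqrt N$ over every field. For vector linear codes, Blasiak, Kleinberg and Lubetzky \cite{BKL11} obtained a ratio $N^{\eps_0}$, for some fixed $\eps_0>0$, between the linear and non-linear rates of instances with several receivers per message. They pointed out that it was unknown whether the gap in network coding can reach $N^{1-\eps}$. Bukh and Cox \cite{BC19} showed that the ratio of the fractional Haemers bounds in two characteristics is unbounded. In all of these families the smaller rate also tends to infinity. There are graphs of broadcast rate $3$ on which clique covers cost $\Theta(N^{1/4})$ \cite{BKL10}, but there the rate $3$ is attained by a linear code. Recently Chen \cite[Appendix~A]{Chen26} proved that it is undecidable whether a non-linear code beats the linear optimum; that result gives no lower bound on the saving.

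In this work we keep the smaller rate constant and make the larger one polynomial. For every prime $p$, every $\eps>0$ and all large $N$, we construct instances with the following rates, where $C$ and $\delta>0$ depend only on $p$ and $\eps$.
\begin{center}
\begin{tabular}{l|c|c}
type of instance & over $\F_p$ & other characteristics\\ \hline
several receivers per message & $\le C$ & $\ge N^{1-\eps}$\\
undirected graph & $\le C$ & $\ge N^{1/2-\eps}$\\
digraph & $\le 2+\eps$ & $\ge N^{\delta}$
\end{tabular}
\end{center}
This is Theorem~\ref{thm:char}. Theorem~\ref{thm:nonlinear} gives the same table with non-linear codes in the middle column and all linear codes, over all finite fields and block lengths, in the last one. The first row is optimal up to $\eps$, since sending all messages has rate $N$. In the third row the number $2$ cannot be lowered, since linear codes are optimal when the broadcast rate is at most $2$ \cite{BKL10,MCJ14}. We do not know whether the exponent $1/2$ in the second row is optimal. Theorem~\ref{thm:block} gives the analogue for vector codes of the change-of-field theorem of \cite{EJ14}, with the correct exponential dependence on the block length.

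Our proofs borrow several ideas. A low-rank matrix for the complement bounds the minrank from below \cite{Hae79,LS09}, and playing two characteristics against each other in this way goes back to \cite{FW81,Alon98}. Composing a gadget with a function whose low-order marginals vanish is the method of lifting theorems in communication complexity \cite{She11,PR18}. Curves with many points were used to obtain bilinear maps of linear complexity in \cite{CC88}. Gluing instances from two characteristics to defeat all linear codes is due to \cite{DFZ05}. The new step is a lifting theorem that uses an algebraic geometry code twice. Its multiplicative structure keeps the rate constant in characteristic $p$, and its distance makes the rate exponential in the code length in all other characteristics.

In \S\ref{sec:notation} we fix the model and two elementary bounds. The lifting theorem is proved in \S\ref{sec:lifting}, and \S\ref{sec:gadgets} supplies three gadgets for it. The separations are derived in \S\ref{sec:application}.

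\section{Notation and Problem Statement}\label{sec:notation}

\subsection{Notation and Preliminaries}
Throughout, $p$ is a prime, $Q$ is a power of $p$, and $\Lambda=\mathbb{Z}[1/p]$. The rank of a matrix over $\Lambda$ is its rank over $\mathbb{Q}$. We write $[a:b]$ for $\{a,\ldots,b\}$ and $\Id$ for an identity matrix. As in \cite{EJ14}, $\compl{G}$ is the loopless complement of a digraph $G$, and $G\preccurlyeq H$ means that there is a homomorphism from $\compl G$ to $\compl H$.

Curves are smooth, projective and geometrically irreducible. Besides the Riemann--Roch theorem \cite{Sti09}, we need one result about them.

\begin{fact}[\cite{EHKPWZ04}]\label{fact:curves}
There is an absolute constant $c_*>0$ such that, for every prime power $Q$ and all sufficiently large $s$, some curve of genus $s$ over $\F_Q$ has at least $c_*s\log Q$ rational points.
\end{fact}

We call $Q$ \emph{$j$-large} if $c_*\log Q\ge 13j^3$. Every prime has $j$-large powers.

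\subsection{Problem Statement}
An \emph{instance} $\set I$ has a finite set $V$ of messages and a finite set $\set R$ of receivers. Receiver $r$ wants the message $d(r)\in V$ and has an \emph{interference set} $U(r)\subseteq V\setminus\{d(r)\}$. It knows all messages outside $U(r)\cup\{d(r)\}$. A side information digraph $G$ is the case in which $\set R=V$, $d$ is the identity, and $U(r)$ is the out-neighbourhood of $r$ in $\compl G$.

\begin{definition}
Let $\set X,\set Y$ be finite sets with $|\set X|\ge2$. A map $\Phi:\set X^V\to\set Y$ is a \emph{code} for $\set I$ if every receiver $r$ can determine $x_{d(r)}$ from $\Phi(x)$ and the messages it knows. Its \emph{rate} is $\log|\set Y|/\log|\set X|$. The code is \emph{additive} if $\set X,\set Y$ are abelian groups and $\Phi$ is a homomorphism. We take the infimum of the rate over the following classes.\\
(i) All codes: this gives the \emph{broadcast rate} $\ind(\set I)$.\\
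(ii) $\F_q$-linear codes with $\set X=\F_q^t$: this gives $\vlind_{q,t}(\set I)$. We call $t$ the \emph{block length} and put $\vlind_q=\inf_t\vlind_{q,t}$.\\
(iii) Additive codes: this gives $\aind(\set I)$.\\
(iv) Additive codes with $p\nmid|\set X|$: this gives $\aind^{(p)}(\set I)$.
\end{definition}

Thus $\vlind_q\ge\aind$ for every $q$, and $\vlind_q\ge\aind^{(p)}$ whenever $p\nmid q$. Linear codes over finite rings and modules are additive as well.

\begin{definition}
An \emph{$(\ell,t)$-representation} of $\set I$ over a field $\F$ consists of matrices $A_r\in\F^{t\times\ell}$ for $r\in\set R$ and $B_v\in\F^{\ell\times t}$ for $v\in V$, such that $A_rB_{d(r)}$ is invertible and $A_rB_v=0$ for all $v\in U(r)$.
\end{definition}

We may normalise so that $A_rB_{d(r)}=\Id$. Let $H^q_{\ell,t}$ be the digraph of pairs $(A,B)$ over $\F_q$ with $AB=\Id$, in which the arc from $(A,B)$ to a different pair $(A',B')$ is missing exactly when $AB'=0$. A digraph $G$ has an $(\ell,t)$-representation over $\F_q$ exactly when $G\preccurlyeq H^q_{\ell,t}$. For $t=1$ this is the universal digraph of \cite{EJ14}, up to duplicating vertices.

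\begin{lemma}\label{lem:upper}
An $(\ell,t)$-representation over $\F_Q$ gives an $\F_p$-linear code of rate $\ell/t$ and block length $t\log_pQ$.
\end{lemma}
\begin{proof}
Broadcast $\sum_vB_vx_v$, where $x_v\in\F_Q^t$. Receiver $r$ multiplies by $A_r$, subtracts the terms it knows, and is left with $A_rB_{d(r)}x_{d(r)}$. The encoder is also $\F_p$-linear.
\end{proof}

\begin{definition}
A \emph{certificate} for $\set I$ is a matrix $P\in\Lambda^{\set R\times\set R}$ with all diagonal entries equal to $1$, such that $d(r')\in U(r)$ whenever $r\ne r'$ and $P(r,r')\neq0$.
\end{definition}

The next lemma is a version of \cite[Claim~2.5]{LS09} for additive codes.

\begin{lemma}\label{lem:lower}
If $P$ is a certificate for $\set I$, then
\[
\aind^{(p)}(\set I)\ge|\set R|/\rank P.
\]
\end{lemma}
\begin{proof}
Let $\Phi(x)=\sum_v\Phi_v(x_v)$ be an additive code with $p\nmid|\set X|$, and replace $\set Y$ by the image of $\Phi$. Then $\set X$ and $\set Y$ are $\Lambda$-modules and $\Phi$ is $\Lambda$-linear. Put $\rho=\rank P$. Since $\Lambda$ is a principal ideal domain, $P=P_1P_2$ with $P_1\in\Lambda^{\set R\times\rho}$ and $P_2\in\Lambda^{\rho\times\set R}$. Define a homomorphism $\Psi:\set X^{\set R}\to\set Y^\rho$ by
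\[
\Psi(z)_i=\sum_{r'}P_2(i,r')\,\Phi_{d(r')}(z_{r'}).
\]
Suppose that $\Psi(z)=0$, and fix $r$. Multiplying by row $r$ of $P_1$ gives $\Phi(x)=0$, where
\[
x_v=\sum_{r':\,d(r')=v}P(r,r')z_{r'}.
\]
Since $P$ is a certificate, $x$ vanishes outside $U(r)\cup\{d(r)\}$, and $x_{d(r)}=z_r$. Receiver $r$ cannot distinguish $x$ from $0$, so $z_r=0$. Hence $\Psi$ is injective and $|\set X|^{|\set R|}\le|\set Y|^\rho$.
\end{proof}

With dimensions in place of cardinalities, the same proof gives $\ell/t\ge|\set R|/\rank P$ for every $(\ell,t)$-representation over any field of characteristic other than $p$, including characteristic zero.

\section{Index Coding via Gadget Lifting}\label{sec:lifting}
In this section we turn a small object, called a gadget, into a family of instances that have both a short representation and a certificate of low rank.

\begin{definition}\label{def:gadget}
A \emph{gadget} over $\F_Q$ of \emph{order} $k$ consists of finite sets $\Omega$ and $\Delta$, a map $d:\Omega\to\Delta$, a map $\tau:\Omega\times\Delta\to\F_Q^{k\times k}$, and matrices $K_a\in\Lambda^{\Omega\times\Omega}$ for $a\in\F_Q$, with $K_0=\Id$, such that
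\begin{equation}\label{eq:support}
K_a(u,u')\ne0\ \Longrightarrow\ \tau(u,d(u'))=a\,\Id .
\end{equation}
It has \emph{gain} $m\ge1$ if $\rank(\Id-K_a)\le|\Omega|/m$ for all $a$. It has \emph{width} $h$ if
\begin{equation}\label{eq:width}
\tau(u,v)=Z(u)+Z'(v)+Y(u)X(v)
\end{equation}
for some matrix-valued functions $Z,Z',Y,X$ over $\F_Q$, where $Y(u)$ is $k\times h$ and $X(v)$ is $h\times k$. The gadget is \emph{square} if $\Omega=\Delta$ and $d$ is the identity. It is \emph{symmetric} if, in addition, $\tau(u,v)=\tau(v,u)$ for all $u,v$.
\end{definition}

By \eqref{eq:support} with $a=0$, we have $\tau(u,d(u))=0$. Hence $K_a$ has zero diagonal for every $a\neq0$.

\begin{theorem}\label{thm:lifting}
Let $j\ge1$, let $\gamma=3/(2j+2)$, and let $Q$ be $j$-large. Fix a gadget over $\F_Q$ of order $k$, width $h$ and gain $m$. For every sufficiently large $s$, and $n=12j^3s$, there is an instance with message set $\Delta^n$ and receiver set $\Omega^n$ that has
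\begin{enumerate}
\item an $(\ell,t)$-representation over $\F_Q$ with $t=(sk)^j$ and $\ell=(2sk+nh)^j$;
\item a certificate of rank at most $|\Omega|^n(Q/m^{1-\gamma})^n$.
\end{enumerate}
Consequently, this instance satisfies
\[
\vlind_p\le\Big(2+\frac{12j^3h}{k}\Big)^j,\qquad
\aind^{(p)}\ge\Big(\frac{m^{1-\gamma}}{Q}\Big)^n .
\]
It is a digraph if the gadget is square, and an undirected graph if the gadget is symmetric.
\end{theorem}

The idea of the proof is as follows. A receiver and a message are compared in $n$ coordinates by the gadget. The message interferes when the resulting pattern lies in a set $\set T\subseteq\F_Q^n$ that does not contain the origin. In characteristic $p$, the set $\set T$ is separated from the origin by $j$ matrix equations of size $s$. Each coordinate contributes rank one to each equation, so the rate depends on $n/s$ and not on $n$. Once $p$ is invertible, on the other hand, a signed measure on $\set T$ looks exactly like the origin on any $(1-\gamma)n$ coordinates. This cancels all terms of large rank in a sum of tensor products of the $K_a$. The following lemma provides the set and the measure.

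\begin{lemma}\label{lem:design}
Let $j,\gamma,Q,s,n$ be as in Theorem~\ref{thm:lifting}. There are an invertible matrix $S\in\F_Q^{s\times s}$, matrices $\Theta_{i,\alpha}\in\F_Q^{s\times s}$ of rank at most one for $i\in[0:j-1]$ and $\alpha\in[1:n]$, and a function $\mu:\F_Q^n\to\Lambda$, with the following properties. Put
\[
\set T_i=\Big\{T\in\F_Q^n:\sum_\alpha T_\alpha\Theta_{i,\alpha}=S\Big\},\qquad
\set T=\bigcup_i\set T_i .
\]
(i) We have $\mu(0)=1$, and $\mu$ vanishes outside $\set T\cup\{0\}$.\\
(ii) For every $\set D\subseteq[1:n]$ with $|\set D|\le(1-\gamma)n$ and every $b\in\F_Q^{\set D}$, the marginal
\[
\mu_{\set D}(b)=\sum_{T:\,T_{\set D}=b}\mu(T)
\]
is zero.
\end{lemma}
\begin{proof}
\emph{The matrices.} By Fact~\ref{fact:curves}, there is a curve of genus $s$ over $\F_Q$ with distinct rational points $\xi_0,\xi_1,\ldots,\xi_n$. Let $L(e)$ be the space of functions that have a pole of order at most $e$ at $\xi_0$ and no other pole. By Riemann--Roch, for every $e\ge2s$ there is $f_e\in L(e)$ with pole order exactly $e$, and $L(e)=L(e-1)\oplus\F_Qf_e$. Put $L=L(6s-1)$ and $\phi=f_{6s}$. Choose a linear functional $\lambda$ on $L$ that vanishes on $L(5s-2)$ and not on $f_{5s-1}$. For $a,b\in[0:s-1]$ let
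\begin{align*}
S(a,b)&=\lambda(f_{2s+a}f_{2s+b}),\\
\Theta_{i,\alpha}(a,b)&=(\phi^if_{2s+a}f_{2s+b})(\xi_\alpha).
\end{align*}
Each $\Theta_{i,\alpha}$ has rank at most one. The product $f_{2s+a}f_{2s+b}$ lies in $L$ and has pole order $4s+a+b$. So $S(a,b)=0$ for $a+b<s-1$, and $S(a,b)\neq0$ for $a+b=s-1$. Hence $S$ is invertible.

\emph{The codes.} Write $\ev(f)=(f(\xi_1),\ldots,f(\xi_n))$, and let $\set C_i=\ev(\phi^iL)$ for $i\in[0:j-1]$. A non-zero element of $\phi^iL$ has pole order in $[6is:6is+6s-1]$. Therefore the spaces $\phi^iL$ meet pairwise in $\{0\}$, and all of them lie in $L(6js-1)$. A non-zero function in $L(6js-1)$ has fewer than $6js$ zeros, and $6js<n$. In particular $\ev$ is injective on this space.

Let $\set B$ be the set of words in $\F_Q^n$ with at least $\gamma n$ zero coordinates. We claim that for every $w\in\set B$ there is an $i$ with
\begin{equation}\label{eq:alone}
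(w+\set C_i)\cap\set B=\{w\}.
\end{equation}
Otherwise, for each $i$ choose a non-zero $c_i\in\set C_i$ with $w+c_i\in\set B$. Any two of the $j+1$ words $w,w+c_0,\ldots,w+c_{j-1}$ differ by the evaluation of a non-zero function in $L(6js-1)$. So their zero sets meet pairwise in fewer than $6js$ coordinates. Counting the union of these zero sets gives
\[
n>(j+1)\gamma n-\binom{j+1}{2}6js\ge\frac{3n}{2}-6j^3s=n,
\]
a contradiction. Let $i(w)$ be the least index satisfying \eqref{eq:alone}. Then $i(cw)=i(w)$ for all $c\in\F_p^*$.

\emph{The measure.} Define
\[
\set A_i=\{T:\langle T,\ev(\phi^if)\rangle=\lambda(f)\text{ for all }f\in L\}.
\]
Since $f\mapsto\ev(\phi^if)$ is injective, $\set A_i$ is a coset of $\set C_i^\perp$, and its size is a power of $p$. Taking $f=f_{2s+a}f_{2s+b}$ shows that $\set A_i\subseteq\set T_i$. Let $\psi$ be a non-trivial complex additive character of $\F_Q$, and put
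\[
\nu(T)=\sum_{w\in\set B}\frac{\mathbf 1[T\in\set A_{i(w)}]}{|\set A_{i(w)}|}\,\psi(-\langle w,T\rangle).
\]
For any $a\in\F_Q$, the sum $\sum_{c\in\F_p^*}\psi(ca)$ is $p-1$ or $-1$. Grouping the non-zero $w$ into $\F_p^*$-orbits therefore shows that $\nu(T)\in\Lambda$.

For $w,w'\in\set B$, the average of $\psi(\langle w'-w,T\rangle)$ over $T\in\set A_{i(w)}$ is zero unless $w'-w\in\set C_{i(w)}$. By \eqref{eq:alone}, that happens only for $w'=w$. Hence
\[
\sum_T\nu(T)\psi(\langle w',T\rangle)=1\qquad\text{for all }w'\in\set B.
\]
Let $\mu(T)=\mathbf 1[T=0]-\nu(T)$. As $S\ne0$, we have $0\notin\set T$, and (i) follows. The Fourier transform of $\mu$ vanishes on $\set B$. If $|\set D|\le(1-\gamma)n$, then $\set B$ contains every word supported on $\set D$. Fourier inversion on $\F_Q^{\set D}$ now gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lifting}]
Receiver $r\in\Omega^n$ wants the message $d(r)=(d(r_1),\ldots,d(r_n))$. We put $v\in U(r)$ exactly when there is a $T\in\set T$ with
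\[
\tau(r_\alpha,v_\alpha)=T_\alpha\Id\qquad\text{for all }\alpha\in[1:n].
\]
Since $0\notin\set T$, we have $d(r)\notin U(r)$. The statements about square and symmetric gadgets are immediate.

\emph{Part 1.} For $i\in[0:j-1]$ let
\[
M_i(r,v)=S\otimes\Id-\sum_\alpha\Theta_{i,\alpha}\otimes\tau(r_\alpha,v_\alpha).
\]
Write $\Theta_{i,\alpha}=y_\alpha x_\alpha$ with a column $y_\alpha$ and a row $x_\alpha$. By \eqref{eq:width}, $M_i(r,v)$ is the sum of a matrix depending only on $r$, a matrix depending only on $v$, and
\[
-\sum_\alpha\big(y_\alpha\otimes Y(r_\alpha)\big)\big(x_\alpha\otimes X(v_\alpha)\big).
\]
Each of the first two summands factors through dimension $sk$, with an identity matrix as its other factor. The third factors through dimension $nh$. So $M_i(r,v)=A_{i,r}B_{i,v}$ with inner dimension $2sk+nh$.

Put $A_r=\bigotimes_iA_{i,r}$ and $B_v=\bigotimes_iB_{i,v}$, so that $A_rB_v=\bigotimes_iM_i(r,v)$. If $v=d(r)$, every factor is the invertible matrix $S\otimes\Id$. If $v\in U(r)$, the pattern $T$ lies in some $\set T_i$, and that factor is zero.

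\emph{Part 2.} Let
\[
P=\sum_T\mu(T)\,K_{T_1}\otimes\cdots\otimes K_{T_n}.
\]
The term $T=0$ is the identity, and all other terms have zero diagonal. If $r\ne r'$ and $P(r,r')\ne0$, then some $T\in\set T$ has $K_{T_\alpha}(r_\alpha,r'_\alpha)\ne0$ for all $\alpha$. By \eqref{eq:support}, this gives $d(r')\in U(r)$. Hence $P$ is a certificate.

Put $J_a=\Id-K_a$, so that $J_0=0$. For $b\in(\F_Q^*)^{\set D}$, let $J_{\set D,b}$ be the tensor product with $J_{b_\alpha}$ in each position $\alpha\in\set D$ and $\Id$ elsewhere. Substituting $K_a=\Id-J_a$ and expanding gives
\[
P=\sum_{\set D\subseteq[1:n]}(-1)^{|\set D|}\sum_{b\in(\F_Q^*)^{\set D}}\mu_{\set D}(b)\,J_{\set D,b}.
\]
There are $Q^n$ pairs $(\set D,b)$. By Lemma~\ref{lem:design}(ii), only those with $|\set D|>(1-\gamma)n$ contribute. For each of these, $\rank J_{\set D,b}\le|\Omega|^nm^{-(1-\gamma)n}$. This proves Part~2.

The bounds on the rates follow from Lemmas~\ref{lem:upper} and~\ref{lem:lower}.
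\end{proof}

\section{Three Gadgets}\label{sec:gadgets}

\subsection{Two Gadgets of Large Gain}
Every gadget of order $1$ has width $|\Delta|$: take $Z=Z'=0$, let $X(v)$ be the unit vector indexed by $v$, and let $Y(u)=(\tau(u,v))_v$.

In the next two lemmas, each $a\ne0$ defines an equivalence relation on $\Omega$ whose classes have size $m$. We let $J_a$ be the $0/1$ matrix of this relation and put $K_a=\Id-J_a$. Then $\rank J_a=|\Omega|/m$, so the gain is $m$. Condition \eqref{eq:support} says that $\tau(u,d(u))=0$, and that $\tau(u,d(u'))=a$ for distinct equivalent $u,u'$.

\begin{lemma}\label{lem:plane}
For every prime $m\ge Q$ there is a symmetric gadget over $\F_Q$ of order $1$ and gain $m$ with $|\Delta|=m^2$.
\end{lemma}
\begin{proof}
Let $\Omega=\Delta=\F_m^2$, and assign distinct directions of this plane to the elements $a\in\F_Q^*$. The classes for $a$ are the lines in its direction. Put $\tau(u,v)=a$ if $u\ne v$ and the line through $u$ and $v$ has the direction assigned to $a$. In all other cases put $\tau(u,v)=0$.
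\end{proof}

\begin{lemma}\label{lem:partition}
For every integer $m\ge2$ there is a gadget over $\F_Q$ of order $1$ and gain $m$ with $2\le|\Delta|\le Qm$.
\end{lemma}
\begin{proof}
Let $|\Delta|=1+(Q-1)(m-1)$. Let $\Omega$ consist of all maps $u:\Delta\to\F_Q$ that take the value $0$ once and every other value $m-1$ times. Let $d(u)$ be the zero of $u$, and put $\tau(u,v)=u(v)$.

Call $u$ and $u'$ equivalent for $a$ if $u^{-1}(b)=u'^{-1}(b)$ for all $b\notin\{0,a\}$. A member of the class of $u$ is specified by the position of its zero in the $m$-element set $u^{-1}(\{0,a\})$. So the class has size $m$, and every other member $u'$ satisfies $u(d(u'))=a$.
\end{proof}

\subsection{A Gadget of Small Width}
To bring the rate close to $2$, we need a gadget whose width is much smaller than its order. We build it from a first application of Theorem~\ref{thm:lifting}.

\begin{lemma}\label{lem:thin}
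Let $Q$ be $1$-large, $m\ge1$ and $\eta>0$. There is a square gadget over $\F_Q$ of gain $m$, whose order $k$ and width $h$ satisfy $h\le\eta k$.
\end{lemma}

The proof has two steps. We first approximate the identity, up to small rank, by a matrix supported on any prescribed low-rank value of $\tau$. We then reach the value $a\,\Id$ by approximating a shift of all $k$ diagonal entries by shifts of only a few of them. The second step uses interpolation on a window around the mean, a device familiar from probabilistic polynomials \cite{AW15}. We write $[e]$ for the basis element of the group ring that corresponds to $e\in\F_p^k$, and $\mathbf 1$ for the all-ones vector.

\begin{lemma}\label{lem:window}
For all large $k$ there is an element $\kappa=\sum_e\kappa(e)[e]$ of $\Lambda[\F_p^k]$, supported on vectors with at most $2pk^{2/3}$ non-zero coordinates, such that multiplication by $[\mathbf 1]-\kappa$ on $\mathbb{Q}[\F_p^k]$ has rank at most $pk^{-1/3}\cdot p^k$.
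\end{lemma}
\begin{proof}
Let $b=\lceil k/p-k^{2/3}\rceil$, which is non-negative for large $k$, and let $\omega=\lfloor2k^{2/3}\rfloor$. For integers $x\in[b:b+\omega]$, the binomial theorem and Vandermonde's identity give
\begin{equation}\label{eq:newton}
y^x=y^b\sum_{l=0}^{\omega}\binom{x-b}{l}(y-1)^l=\sum_{l=0}^{\omega}F_l(y)\binom{x}{l},
\end{equation}
where the polynomials $F_l\in\mathbb{Z}[y]$ do not depend on $x$.

Let $\zeta$ be a primitive $p$-th root of unity and let $e_i$ be the $i$-th unit vector. Define
\begin{gather*}
\pi_{i,c}=\frac1p\sum_{x\in\F_p}\zeta^{-cx}[xe_i],\\
\kappa=\prod_{c\in\F_p^*}\ \sum_{l=0}^{\omega}F_l(\zeta^c)\sum_{\substack{\set D\subseteq[1:k]\\|\set D|=l}}\ \prod_{i\in\set D}\pi_{i,c}.
\end{gather*}
The automorphism $\zeta\mapsto\zeta^u$ sends the factor indexed by $c$ to the factor indexed by $uc$. So the coefficients of $\kappa$ lie in $\mathbb{Q}\cap\Lambda[\zeta]=\Lambda$. Every vector in the support of $\kappa$ has at most $(p-1)\omega$ non-zero coordinates.

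For $w\in\F_p^k$, let $\chi_w$ be the character $[e]\mapsto\zeta^{\langle w,e\rangle}$, and let $n_c$ be the number of coordinates of $w$ equal to $c$. Then $\chi_w(\pi_{i,c})$ is $1$ if $w_i=c$ and $0$ otherwise. Hence $\chi_w$ sends the sum over $\set D$ to $\binom{n_c}{l}$. If $|n_c-k/p|\le k^{2/3}$ for all $c\ne0$, then \eqref{eq:newton} gives
\[
\chi_w(\kappa)=\prod_{c\ne0}\zeta^{cn_c}=\chi_w([\mathbf 1]).
\]
By Chebyshev's inequality, this condition fails for at most a fraction $pk^{-1/3}$ of all $w$. The rank in question is the number of characters that do not vanish on $[\mathbf 1]-\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Fix a prime $m_0\ge(2Q)^4$. Apply Theorem~\ref{thm:lifting} with $j=1$, so that $\gamma=3/4$, to the gadget of Lemma~\ref{lem:plane} with gain $m_0$. Put $h=(2+12m_0^2)s$. For every large $s$ we obtain a set $W$, matrices $A_w\in\F_Q^{s\times h}$ and $B_w\in\F_Q^{h\times s}$ for $w\in W$, and a matrix $P\in\Lambda^{W\times W}$ with unit diagonal, such that:
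\begin{itemize}
\item $A_wB_w=\Id$ for all $w$;
\item $A_wB_{w'}=0$ whenever $w\ne w'$ and $P(w,w')\neq0$;
\item $\rank P\le2^{-s}|W|$.
\end{itemize}
Let $k=\lceil h/\eta\rceil$, so that $k=\Theta(s)$. Let $\Gamma$ be the group of matrices over $\F_Q$ of the form
\[
g(Y,X,Z)=\begin{pmatrix}\Id&Y&Z\\0&\Id&X\\0&0&\Id\end{pmatrix},
\]
with diagonal blocks of sizes $k,h,k$. Put $\Omega=\Delta=\Gamma\times W$. For $g=g(Y,X,Z)$ and $g'=g(Y',X',Z')$, define $\tau((g,w),(g',w'))$ to be the upper right block of $g^{-1}g'$. This block equals
\begin{equation}\label{eq:corner}
(YX-Z)+Z'-YX'.
\end{equation}
Thus $\tau$ has the form \eqref{eq:width} with width $h$, and $\tau(u,u)=0$. It remains to construct $K_a$ for $a\neq0$.

\emph{Step 1: values of low rank.} Let $E\in\F_Q^{k\times k}$ have rank at most $s$. Write $E=E_1E_2$ with inner dimension $s$, and put $g_w=g(E_1A_w,B_wE_2,0)$. By \eqref{eq:corner}, the upper right block of $g_w^{-1}g_{w'}$ is
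\[
E_1(\Id-A_wB_{w'})E_2 .
\]
This equals $E$ whenever $w\ne w'$ and $P(w,w')\ne0$. As $g$ ranges over $\Gamma$, the sets $\{(gg_w,w):w\in W\}$ partition $\Omega$. Let $L_E$ be the block diagonal matrix with a copy of $\Id-P$ on each of these sets. Then $L_E$ is supported on pairs with $\tau=E$, and
\begin{equation}\label{eq:LE}
\rank(\Id-L_E)\le2^{-s}|\Omega|.
\end{equation}

\emph{Step 2: the value $a\,\Id$.} For $D\in\F_Q^{k\times k}$, let $\sigma_D$ be the permutation matrix whose $(u,u')$ entry is $1$ when $u'$ is obtained from $u$ by adding $D$ to the block $Z$. Then $\sigma_D\sigma_{D'}=\sigma_{D+D'}$. By \eqref{eq:corner}, the product $L_E\sigma_D$ is supported on pairs with $\tau=E+D$.

Take $\kappa$ from Lemma~\ref{lem:window}, and write $D_e=a\diag(e)$ for $e\in\F_p^k$. If $s$ is large and $\kappa(e)\ne0$, then $D_e$ has rank at most $2pk^{2/3}\le s$. So we may define
\[
K_a=\sum_e\kappa(e)\,L_{D_e}\,\sigma_{a\Id-D_e}.
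\]
This matrix satisfies \eqref{eq:support}. Moreover,
\begin{align*}
\Id-K_a={}&\sigma_{a\Id}\Big(\sigma_{-D_{\mathbf 1}}-\sum_e\kappa(e)\sigma_{-D_e}\Big)\\
&+\sum_e\kappa(e)(\Id-L_{D_e})\,\sigma_{a\Id-D_e}.
\end{align*}
The map $e\mapsto\sigma_{-D_e}$ comes from a free action of $\F_p^k$ on $\Omega$, so it is a direct sum of regular representations. By Lemma~\ref{lem:window}, the first line has rank at most $pk^{-1/3}|\Omega|$. The second line has at most $(pk)^{2pk^{2/3}}=2^{o(s)}$ non-zero terms. By \eqref{eq:LE}, each has rank at most $2^{-s}|\Omega|$. Hence $\rank(\Id-K_a)\le|\Omega|/m$ once $s$ is large enough.
\end{proof}

\section{Application}\label{sec:application}
We now combine Theorem~\ref{thm:lifting} with the three gadgets.

\subsection{Index Codes and Change of Characteristic}

\begin{theorem}\label{thm:char}
For every prime $p$ and every $\eps>0$ there are constants $C$ and $\delta>0$ such that, for all sufficiently large $N$, the following exist.
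\begin{enumerate}
\item An instance $\set I$ with $N$ messages and at most $N^C$ receivers such that
\[
\vlind_p(\set I)\le C,\qquad\aind^{(p)}(\set I)\ge N^{1-\eps}.
\]
\item An undirected graph $G$ on $N$ vertices such that
\[
\vlind_p(G)\le C,\qquad\aind^{(p)}(G)\ge N^{1/2-\eps}.
\]
\item A digraph $G$ on $N$ vertices such that
\[
\vlind_p(G)\le2+\eps,\qquad\aind^{(p)}(G)\ge N^{\delta}.
\]
\end{enumerate}
In particular, the lower bounds hold for $\vlind_q$ whenever $p\nmid q$.
\end{theorem}
\begin{proof}
Assume that $\eps<1/2$. We first treat the sizes $N_s=|\Delta|^n$, $n=12j^3s$, given by Theorem~\ref{thm:lifting}.

For Parts~1 and~2, fix $j$ with $\gamma\le\eps/4$, then a $j$-large power $Q$ of $p$, and then a prime $m\ge Q^{4/\eps}$. With the gadget of Lemma~\ref{lem:partition} or Lemma~\ref{lem:plane}, Theorem~\ref{thm:lifting} gives
\[
\vlind_p\le(2+12j^3|\Delta|)^j,\qquad\aind^{(p)}\ge m^{(1-\eps/2)n}.
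\]
The upper bound does not depend on $s$. For the gadget of Lemma~\ref{lem:partition} we have $N_s\le m^{(1+\eps/4)n}$, so the lower bound is at least $N_s^{1-3\eps/4}$. The number of receivers is $|\Omega|^n$, a fixed power of $N_s$. For the gadget of Lemma~\ref{lem:plane} we have $N_s=m^{2n}$, so the lower bound is $N_s^{1/2-\eps/4}$.

For Part~3, take $j=1$, a $1$-large power $Q$ of $p$, and the gadget of Lemma~\ref{lem:thin} with $m=(2Q)^4$ and $\eta=\eps/12$. Theorem~\ref{thm:lifting} gives a digraph $G_s$ on $N_s=|\Omega|^{12s}$ vertices with
\begin{equation}\label{eq:Gs}
\vlind_{p,c_1s}(G_s)\le2+\eps,\qquad\aind^{(p)}(G_s)\ge2^{12s},
\end{equation}
where $c_1=k\log_pQ$ does not depend on $s$. The lower bound equals $N_s^{2\delta}$ for $\delta=1/(2\log_2|\Omega|)$.

For general $N$, take the largest $s$ with $N_s\le N$. Then $N/N_s$ is bounded by a constant. Add $N-N_s$ messages, each with a new receiver that wants it and has an empty interference set, and leave the old interference sets unchanged. For graphs, this adds isolated vertices to the complement. The representation extends: give each new receiver and its message the matrices $A_r$ and $B_{d(r)}$ of some old receiver $r$. The lower bound persists, since a code restricts to the old instance when the new messages are set to zero. For large $N$, the slack in the exponents absorbs the constant $N/N_s$.
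\end{proof}

For an undirected graph, the infimum of $\ell/t$ over representations over a field $\F$ is the fractional Haemers bound \cite{BC19}. By the remark after Lemma~\ref{lem:lower}, the graphs in Part~2 have fractional Haemers bound at most $C$ over $\F_p$, and at least $N^{1/2-\eps}$ over every field of another characteristic, including characteristic zero.

\subsection{Non-linear versus Linear Codes}

\begin{theorem}\label{thm:nonlinear}
For every $\eps>0$ there are constants $C$ and $\delta>0$ such that, for all sufficiently large $N$, the following exist.
\begin{enumerate}
\item An instance $\set I$ with $N$ messages and at most $N^C$ receivers such that $\ind(\set I)\le C$ and $\aind(\set I)\ge N^{1-\eps}$.
\item An undirected graph $G$ on $N$ vertices such that $\ind(G)\le C$ and $\aind(G)\ge N^{1/2-\eps}$.
\item A digraph $G$ on $N$ vertices such that $\ind(G)\le2+\eps$ and $\aind(G)\ge N^{\delta}$.
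\end{enumerate}
In particular, the lower bounds hold for vector linear codes over every finite field and of every block length.
\end{theorem}
\begin{proof}
In each part, let $\set I_2$ and $\set I_3$ be the instances of Theorem~\ref{thm:char} for $p=2$ and $p=3$, with $\eps/2$ in place of $\eps$, and with $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$ messages. Let $\set I$ be their \emph{join}: take the disjoint union of the messages and of the receivers, and keep all interference sets. Each receiver then knows every message of the other instance. A join of digraphs is a digraph, and a join of undirected graphs is undirected.

\emph{Upper bound.} Suppose that, for $p=2,3$, the instance $\set I_p$ has an $\F_p$-linear code of block length $t_p$ and rate at most $\rho$. Let $\set X$ be any alphabet. Embed it in $\F_p^{t_pb}$ with $b$ as small as possible, and use $b$ copies of the code. This gives a code for $\set I_p$ over $\set X$ with at most $(p^{t_p}|\set X|)^\rho$ codewords. Label the codewords of each of the two codes by distinct elements of one cyclic group, whose order is the larger of the two counts. Broadcast the sum of the two labels. Each receiver computes the label of the other instance, subtracts it, and decodes. Letting $|\set X|\to\infty$ gives $\ind(\set I)\le\rho$.

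\emph{Lower bound.} Let $\Phi:\set X^V\to\set Y$ be an additive code for $\set I$. Write $\set X=\set X'\oplus\set X''$ and $\set Y=\set Y'\oplus\set Y''$, where the first summands are $2$-groups and the second have odd order. The homomorphism $\Phi$ respects these decompositions. Set the messages of $\set I_2$ to zero and let those of $\set I_3$ range over $\set X'$. If $\set X'\neq0$, this is an additive code for $\set I_3$ with values in $\set Y'$. Therefore
\[
\log|\set Y'|\ge\aind^{(3)}(\set I_3)\log|\set X'|,
\]
and this is trivially true if $\set X'=0$. In the same way,
\[
\log|\set Y''|\ge\aind^{(2)}(\set I_2)\log|\set X''|.
\]
Adding the two inequalities gives
\[
\aind(\set I)\ge\min\{\aind^{(2)}(\set I_2),\ \aind^{(3)}(\set I_3)\}.
\]
The theorem follows for large $N$, after adjusting $C$ and $\delta$.
\end{proof}

\subsection{Dependence on the Block Length}
When the block length is fixed, the cost of changing the field is again independent of the number of messages, as in \cite{EJ14}. We can determine its order of growth. Let $F_{p,q}(\rho,t)$ be the supremum of $\vlind_q(G)$ over all digraphs $G$ with $\vlind_{p,t}(G)\le\rho$.

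\begin{theorem}\label{thm:block}
For every prime $p$ and every $\rho>2$ there is $c>0$ such that, for all sufficiently large $t$ and all prime powers $q$ with $p\nmid q$,
\[
2^{ct}\le F_{p,q}(\rho,t)\le p^{\rho t}.
\]
\end{theorem}
\begin{proof}
For the upper bound, take a code $\Phi$ for $G$ with at most $p^{\rho t}$ codewords. Let $x^v$ be the message vector that has a fixed non-zero symbol at $v$ and zeros elsewhere. If $v\in U(u)$, then receiver $u$ has the same side information in $x^u$ and in $x^v$, and must output different symbols. So $v\mapsto\Phi(x^v)$ is a proper colouring of $\compl G$. Broadcasting the sum of each colour class gives a linear code of rate at most $p^{\rho t}$ over any finite field.

For the lower bound, use \eqref{eq:Gs} with a fixed $\eps<\rho-2$ and $s=\lceil t/c_1\rceil$. Setting the last $c_1s-t$ symbols of each message to zero gives a code of block length $t$. Its rate is at most $(2+\eps)(t+c_1)/t$, which is at most $\rho$ for large $t$. On the other hand, $\vlind_q(G_s)\ge2^{12t/c_1}$.
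\end{proof}

\subsection{Limits of the Method}
We have not obtained the exponent $1-\eps$ with one receiver per message, and Theorem~\ref{thm:lifting} cannot give it. For distinct non-zero $a$ and $b$, condition \eqref{eq:support} makes the entrywise product of $\Id-K_a$ and $\Id-K_b$ equal to the identity. Hence $|\Omega|\le(|\Omega|/m)^2$, that is, $m\le|\Omega|^{1/2}$. For square gadgets this limits the exponent to $1/2$, so Lemma~\ref{lem:plane} is optimal for the method. Whether a graph of constant broadcast rate can have linear rate $N^{1-\eps}$ remains open. We also do not know whether Part~3 of Theorem~\ref{thm:nonlinear} holds for undirected graphs.

\end{document}
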